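# DISTRIBUTION-FREE LOWER BOUNDS IN DENSITY ESTIMATION UNDER LIMITED INDEPENDENCE

Claude

*Autonomous unpublished manuscript*

Let $f_n$ be a kernel estimate on the real line, with a nonnegative kernel and a smoothing factor that are both nonrandom. It is computed from $n$ observations, each of density $f$, and $J_n=E\int|f_n-f|$. Devroye and Penrod proved that for independent observations no density allows a rate faster than $n^{-2/5}$. We determine how much independence this requires, and what replaces the bound when there is less.

(i) The infimum of $J_n$ over all densities, kernels, smoothing factors and $k$-wise independent samples has exact order $n^{-1}$ for $k\le2$, $n^{-2/3}$ for $k=3$, and $n^{-2/5}$ for $k\ge4$. Yet all pairwise independent samples have the same mean integrated squared error as independent ones.

(ii) Along a single identically distributed sequence, whatever its dependence, $J_n=o(n^{-2/3})$ is impossible. Along a 3-wise independent sequence, $J_n=o((\log n/n)^{2/3})$ is impossible. Both rates are attained.

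For even Lipschitz kernels with compact support, we also identify the densities for which 3-wise independent samples can achieve the rate $n^{-2/3}$.

*Key words and phrases.* Kernel estimate, $L_1$ error, lower bounds, $k$-wise independence, randomized quasi-Monte Carlo.

## 1. Introduction.

Suppose that each of the real random variables $X_1,\dots,X_n$ has density $f$ and distribution function $F$. The *kernel estimate* of $f$ is

$$f_n(x)=n^{-1}\sum_{i=1}^nK_h(x-X_i),\qquad K_h(x)=h^{-1}K(x/h),\tag{1}$$

where $K$ is a density and $h>0$. Throughout, $K$ and $h$ are nonrandom, and the error is measured by

$$J_n=E\int|f_n-f|.$$

The observations are *$k$-wise independent* if any $k$ or fewer of them are mutually independent. For $k=1$ this is no restriction. Some of our results use the condition

$$K\text{ is bounded and even, with compact support.}\tag{2}$$

For such $K$ put $\alpha^2=\int K^2$, $\beta=\int x^2K$ and $A(K)=(\alpha^4\beta)^{1/5}$. Let $V(f)\in(0,\infty]$ be the total variation of the distribution $f''$, so that $V(f)=\int|f''|$ for smooth $f$. Put $B^*(f)=[\frac12(\int\sqrt f)^4V(f)]^{1/5}$. Devroye and Penrod (1984) proved that under (2), for independent observations and every $f$,

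$$\liminf_{n\to\infty}\ \inf_h\ n^{2/5}J_n\ge1.028\,A(K)B^*(f)\ge0.607.\tag{3}$$

They also showed that the rate is attained for smooth densities with compact support.

Later improvements kept the assumption of independence. Devroye and Györfi (1985) showed that the triangular density minimizes $B^*$. Devroye (1988) allowed the kernel to vary with $n$. Devroye (1989) found a bound of order $n^{-1/2}$ that is uniform in $f$, $K$ and $h$ and covers signed kernels.

For dependent data, much of the literature seeks conditions under which the usual upper bounds persist; see Hang, Steinwart, Feng and Suykens (2018). Dependence can also help. Ben Abdellah, L'Ecuyer, Owen and Puchhammer (2021) obtained a mean integrated squared error $O(n^{-4/3})$ from stratified and low discrepancy points in one dimension. Turner, Liu and Rigollet (2021) gave lower bounds for kernel estimates built on selected points, but for the worst density in a smoothness class.

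Stratification works by reducing the variance. A pairwise independent sample cannot do so: the mean and the covariance function of $f_n$ are exactly those of the independent case. We shall see that it can nevertheless reduce $J_n$ to order $1/n$, the least that any dependence allows. Our results are summarized in the following table. The middle column is the order of the infimum of $J_n$ over $f$, $K$, $h$ and the joint law of the sample. The last column is the rate $r_n$ such that, along a single infinite sequence, $J_n=O(r_n)$ is possible and $J_n=o(r_n)$ is not.

| Independence | Sample designed for size $n$ | One infinite sequence |
|---|---|---|
| none assumed | $n^{-1}$ | $n^{-2/3}$ |
| pairwise | $n^{-1}$ | between $n^{-2/3}$ and $(\log n/n)^{2/3}$ |
| 3-wise | $n^{-2/3}$ | $(\log n/n)^{2/3}$ |
| 4-wise or more | $n^{-2/5}$ | $n^{-2/5}$ |

We begin with the lower bounds. They hold for finite samples and do not require (2).

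**THEOREM 1.** *There is a universal constant $c>0$ such that, for all densities $f$ and $K$, all $h>0$ and all $n\ge1$,*

(i) *$J_n\ge1/(4n)$, whatever the joint law of the observations;*

(ii) *$J_n\ge cn^{-2/3}$ if the observations are 3-wise independent;*

(iii) *$J_n\ge cn^{-2/5}$ if they are 4-wise independent.*

**THEOREM 2.** (Infinite sequences). *Let $X_1,X_2,\dots$ each have density $f$, and let the density $K$ and the factor $h$ in (1) depend arbitrarily on $n$. There is a universal constant $c>0$ such that, for all $N\ge1$,*

(i) *$\max_{N\le n\le2N}J_n\ge cN^{-2/3}$, whatever the joint law of the sequence;*

(ii) *$\max_{N\le n\le2N}J_n\ge c(\log N/N)^{2/3}$ if the sequence is 3-wise independent.*

**REMARK 1.** (*Simulation*). Theorem 2(i) has no mixing condition. It covers every stationary Markov chain with marginal density $f$, and every randomized quasi-Monte Carlo sequence with that marginal. The sampler, the kernel and the smoothing factor may all be designed with full knowledge of $f$.

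The next two theorems provide the examples.

**THEOREM 3.** (Pairwise independence). *Let $f(x)=(1-|x|)_+$, and let $K$ satisfy (2) and have a Lipschitz derivative. For every $n\ge2$ there are pairwise independent $X_1,\dots,X_n$ with density $f$ such that, with $h=\lfloor n/2\rfloor^{-1/2}$,*

$$J_n\le C(K)/n.$$

**REMARK 2.** (*Comparison with the $L_2$ theory*). The integrated variance of this estimate has order $1/(nh)$, that is $n^{-1/2}$. By the $L_2$ criterion it is badly undersmoothed. The variance is carried by rare configurations, which contribute little to $J_n$. Thus even the exponent in (3) is not determined by the first two moments of $f_n$.

Let $S(f)$ be the Lebesgue measure of $\{f>0\}$, and define

$$D(f)=[S(f)^2V(f)]^{1/3}.$$

**THEOREM 4.** *In each of the following cases there are uniform $[0,1]$ random variables $U_i$ with the property below:*

(a) *for each $n$, a 3-wise independent sample $U_1,\dots,U_n$, with $L_n=1$;*

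(b) *an infinite sequence, with $L_n=1$;*

(c) *an infinite 3-wise independent sequence, with $L_n=1+\log n$.*

*For every density $f$ and every Lipschitz kernel satisfying (2), the observations $X_i=F^{-1}(U_i)$ give*

$$\inf_hJ_n\le C(K)\,D(f)\,(L_n/n)^{2/3}.$$

The factor $D(f)$ in case (a) is the right one, by the following counterpart of (3).

**THEOREM 5.** *Fix a density $f$ and a kernel satisfying (2). If the sample of size $n$ is 3-wise independent for each $n$, then*

$$\liminf_{n\to\infty}\ \inf_h\ n^{2/3}J_n\ge\tfrac12A(K)^{5/3}D(f).$$

*If it is 4-wise independent for each $n$, then*

$$\liminf_{n\to\infty}\ \inf_h\ n^{2/5}J_n\ge12^{-2/5}A(K)B^*(f).$$

**REMARK 3.** (*Which densities are easy*). Fix a Lipschitz kernel satisfying (2). By Theorems 4 and 5, the rate $n^{-2/3}$ is achievable with 3-wise independent samples if and only if $S(f)$ and $V(f)$ are finite. The measure of the support takes over the role that $\int\sqrt f$ plays in (3). In particular, the normal density does not admit this rate.

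**REMARK 4.** (*Sources of the methods*). The fourth moment inequality in Lemma 1 is classical; see Berger (1997) for its use under 4-wise independence. The Fourier argument in Lemma 2(b) is in the style of Esseen (1966). Theorem 2(ii) adapts the summation over scales behind the logarithmic lower bounds of Olevskii (1975) and Bochkarev (1975) for bounded orthonormal systems.

The splitting rule used for Theorem 4(a) appears in Pătraşcu and Thorup (2016) and, for a single split, in Pass and Spektor (2018). We couple the splits on each level of the tree, which avoids a logarithmic loss. The sequence in (b) is the van der Corput sequence with the scrambling of Owen (1995), and its rate parallels the $L_2$ bound of Ben Abdellah et al. Case (c) uses Walsh functions, a standard source of limited independence. Theorem 3 starts from the antithetic variates of Hammersley and Morton (1956).

**REMARK 5.** (*What is not settled*). We have not closed the logarithmic gap for pairwise independent infinite sequences. We do not claim that any of the constants is sharp, and we treat only dimension one.

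## 2. Proofs.

We write $\|\cdot\|$ for the $L_1$ norm. By Jensen's inequality and the triangle inequality, for every joint law,

$$\|f*K_h-f\|\le J_n,\qquad E\|f_n-Ef_n\|\le2J_n.\tag{4}$$

**LEMMA 1.** *Let $\xi_1,\dots,\xi_n$ be identically distributed with values in $[0,1]$. Let their sum have mean $\mu$ and variance $v$, and put $Z=\sum\xi_i-\mu$. If the $\xi_i$ are 3-wise independent, then*

$$EZ_+^3\le(1+\mu)v,\qquad E|Z|\ge\frac{2v}{2\mu+1}.$$

*If they are 4-wise independent, then $E|Z|\ge v/\sqrt{3v+1}$.*

**PROOF.** Assume $v>0$. Under 3-wise independence, $EZ^3=nE(\xi_1-E\xi_1)^3\le v$. Also $Z_-\le\mu$. Hence

$$EZ_+^3\le v+EZ_-^3\le(1+\mu)v.$$

Put $a=EZ_+=EZ_-$. Then $EZ_-^2\le\mu a$ and $EZ_-^3\le\mu^2a$. By the Cauchy–Schwarz inequality,

$$v=EZ_-^2+EZ_+^2\le\mu a+(av+\mu^2a^2)^{1/2}.$$

If $v\ge\mu a$, subtracting $\mu a$ and squaring gives $v\le(2\mu+1)a$. If $v<\mu a$, this is trivially true. Since $E|Z|=2a$, the second inequality follows.

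Under 4-wise independence, $EZ^4\le3v^2+v$. Combine this with Hölder's inequality $v^3\le(E|Z|)^2EZ^4$. □

The next lemma reduces an arbitrary kernel to the Fejér function

$$\varphi(x)=\Big(\frac{\sin(x/2)}{x/2}\Big)^2=\int_{-1}^1(1-|t|)e^{itx}\,dt.$$

It satisfies $0\le\varphi\le1$, $\int\varphi=2\pi$ and $\int\varphi^2=4\pi/3$. Put $\varphi^w(x)=\varphi(x/w)$.

**LEMMA 2.** *There is a universal constant $C_0$, and for each density $K$ a number $w(K)>0$, such that*

(a) *$\|\nu*\varphi^w\|\le4\pi w\|\nu*K\|$ for all $w\ge w(K)$ and all finite signed measures $\nu$;*

(b) *$\sup f*\varphi^{w(K)}\le C_0\|f*K-f\|^{1/2}$ for all densities $f$.*

**PROOF.** Fix a Schwartz function $G$ whose Fourier transform equals 1 on $[-1,1]$, and let $C_1=\max(\|G'\|,2\|G\|)\ge2$. With $G_w(x)=G(x/w)/w$,

$$\|G_w*K-G_w\|\le C_1\int\min(|z|/w,1)K(z)\,dz.$$

The integral is continuous and nonincreasing in $w$, with limits 1 and 0. Choose $w(K)$ so that it equals $1/(2C_1)$.

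(a) The function $u=\nu*\varphi^w$ has spectrum in $[-1/w,1/w]$, so $u=u*G_w$. Therefore $\|u*K-u\|\le\|u\|/2$, and

$$\|u\|\le2\|u*K\|\le4\pi w\|\nu*K\|.$$

(b) Change scale so that $w(K)=1$. By Jensen's inequality, $\int\min(z^2,1)K\ge1/(4C_1^2)$. Let $\varepsilon=\|f*K-f\|$, and let $\hat f$ be the characteristic function of $f$. Then

$$|\hat f(t)|\int(1-\cos tz)K(z)\,dz\le\varepsilon.\tag{5}$$

For $0<s<1$, let $a$ be the measure of $H=\{t\in[-1,1]:|\hat f(t)|>s\}$.

Fix $z\ne0$ and put $\eta=a\min(|z|,1)/10$. The set of $t\in[-1,1]$ with $\operatorname{dist}(tz,2\pi\mathbb Z)\le\eta$ has measure at most

$$(|z|/\pi+2)\,2\eta/|z|\le a/2.$$

Outside this set, $1-\cos tz\ge2\eta^2/\pi^2$. Hence

$$\int_H(1-\cos tz)\,dt\ge\frac{a^3\min(z^2,1)}{100\pi^2}.$$

Integrating against $K$ and using (5) gives $a^3/(400\pi^2C_1^2)\le a\varepsilon/s$. Thus $a\le20\pi C_1\sqrt{\varepsilon/s}$. Integration over $s$ yields

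$$\sup f*\varphi\le\int_{-1}^1|\hat f|\le40\pi C_1\sqrt\varepsilon.\qquad\square$$

**NOTE.** We use Lemma 2 as follows. Take a finite set of sample sizes $n$, each with its own kernel $K_h$, and let $\varepsilon$ be the largest of the errors $J_n$. Change scale so that the largest of the numbers $w(K_h)$ is 1; this leaves the errors unchanged. Define

$$p=f*\varphi,\qquad\sigma^2(x)=\operatorname{Var}\varphi(x-X_1),\qquad Z_n(x)=\sum_{i=1}^n\big(\varphi(x-X_i)-p(x)\big),$$

and put $\rho=C_0\sqrt\varepsilon$. Apply (b) to the kernel with the largest $w$, and (a) to each centered empirical measure. With (4), this gives

$$\sigma^2\le p\le\rho,\qquad\int E|Z_n|\le8\pi n\varepsilon\tag{6}$$

for every $n$ in the set.

If $\rho>1/2$, then $\varepsilon$ exceeds a universal constant, and Theorem 1(ii), (iii) and Theorem 2 hold trivially. In their proofs we therefore assume $\rho\le1/2$. Then

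$$\int\sigma^2=\int\varphi^2-\int p^2\ge4\pi/3-2\pi\rho\ge1.\tag{7}$$

**PROOF OF THEOREM 1.** (i) Let $\kappa=\int_{-\infty}^0K$. If $\kappa>0$, choose $z$ with $F(z)=\kappa/(2n)$. Let $Q$ be the number of observations in $(-\infty,z]$, so that $EQ=\kappa/2$. Each of them gives $f_n$ mass at least $\kappa/n$ on this half-line. Since $Q$ is an integer,

$$E\int_{-\infty}^z(f_n-f)_+\ge\frac\kappa nE(Q-\tfrac12)_+\ge\frac{\kappa}{2n}EQ=\frac{\kappa^2}{4n}.$$

The right tail of probability $(1-\kappa)/(2n)$ is disjoint from this half-line. In the same way it contributes at least $(1-\kappa)^2/(4n)$. As $\|f_n-f\|=2\int(f_n-f)_+$ and $\kappa^2+(1-\kappa)^2\ge1/2$, we obtain (i).

(ii) Use the Note with the single size $n$. Apply Lemma 1 to $\xi_i=\varphi(x-X_i)$, for which $v=n\sigma^2(x)\le\mu\le n\rho$. Integrating over $x$ and using (6) and (7), we get

$$8\pi\varepsilon\ge\frac2{2C_0n\sqrt\varepsilon+1}.$$

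So either $\varepsilon$ or $n\varepsilon^{3/2}$ is bounded below by a universal constant.

(iii) The last part of Lemma 1 gives instead $8\pi\varepsilon\ge(3C_0n\sqrt\varepsilon+1)^{-1/2}$. So either $\varepsilon$ or $n\varepsilon^{5/2}$ is bounded below by a universal constant. □

**PROOF OF THEOREM 2.** Use the Note with the sizes $N,\dots,2N$.

(i) Let $\ell=\min(N,\lfloor1/(2\rho)\rfloor)$. Then $\ell\ge\min(N,1/(4\rho))$ and $\ell p\le1/2$. Since $\varphi\ge0$,

$$(Z_{N+\ell}(x)-Z_N(x))_+\ge\sum_{i=N+1}^{N+\ell}\big(\varphi(x-X_i)-\tfrac12\big)_+.$$

Integrating and using (6) gives $\ell\int(\varphi-\frac12)_+\le24\pi N\varepsilon$. So either $\varepsilon$ or $N\varepsilon^{3/2}$ is bounded below by a universal constant.

(ii) Let $\ell$ be a power of 2 in $[1/\rho,N/2]$, and put $y=\rho\ell\ge1$. Fix $x$, and let $\Delta=Z_{n+\ell}(x)-Z_n(x)$, where $N\le n\le2N-\ell$.

We have $\Delta\ge-y$ and $E\Delta^2=\ell\sigma^2(x)$. By Lemma 1, $E\Delta_+^3\le2yE\Delta^2$. Consequently the event $|\Delta|>4y$ carries at most half of $E\Delta^2$. With

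$$G_y(z)=\min(z^2,16y^2)/y,$$

this gives $EG_y(\Delta)\ge\sigma^2(x)/(2\rho)$.

Now $G_y(z-z')\le2G_y(z)+2G_y(z')$. Summing over the at least $N/2$ admissible values of $n$, we find

$$\frac{N\sigma^2(x)}{4\rho}\le4\sum_{n=N}^{2N}EG_y(Z_n(x)).\tag{8}$$

As $\ell$ varies, the numbers $y$ form a geometric progression of ratio 2. Hence, for every real $z$,

$$\sum_yG_y(z)\le\sum_{y\le|z|/4}16y+\sum_{y>|z|/4}z^2/y\le16|z|.$$

Let $L$ be the number of values of $\ell$. Sum (8) over them and integrate over $x$. By (6) and (7),

$$\frac{LN}{4\rho}\le64(N+1)\cdot16\pi N\varepsilon.$$

Thus $\varepsilon^{3/2}\ge c'L/N$ for a universal $c'>0$. By part (i), $\rho\ge c''N^{-1/3}$, so

$$L\ge\log_2(N\rho)-2\ge\tfrac23\log_2N-O(1).$$

This proves (ii) for large $N$. For the remaining $N$ it follows from (i). □

We next record a standard fact about the bias (see Devroye and Györfi, 1985).

**LEMMA 3.** *Under (2), for every density $f$,*

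$$\|f*K_h-f\|\le\tfrac12\beta h^2V(f),\qquad\liminf_{h\downarrow0}h^{-2}\|f*K_h-f\|\ge\tfrac12\beta V(f).$$

**PROOF.** The function $H(x)=\int_{|x|}^\infty(z-|x|)K(z)\,dz$ is nonnegative, has integral $\beta/2$, and satisfies $H''=K-\delta_0$. Thus $h^{-2}(f*K_h-f)=f''*H_h$, which gives the first inequality. As $h\downarrow0$, this converges to $\beta f''/2$ in the sense of distributions. Lower semicontinuity of the total variation gives the second. □

For Theorem 3 we need some terminology. Consider a family of $q$ real random variables $Y_1,\dots,Y_q$, each having a density. Its *intensity* $\lambda$ is the sum of these densities. Its *pair measure* is the sum of the laws of $(Y_i,Y_j)$ over ordered pairs $i\ne j$. Call the family *repulsive* if the pair measure has density

$$\lambda\otimes\lambda-qE(\nu\otimes\nu)\tag{9}$$

for some random probability density $\nu$. A family of independent variables is repulsive: let $\nu$ be the density of a randomly chosen member. A union of independent repulsive families is repulsive as well.

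**LEMMA 4.** *Let a repulsive family of $q\ge2$ points satisfy (9). With probability $1-1/q$, output this family in uniformly random order. Otherwise draw $\nu$ and output $q$ independent points from $\nu$. The resulting sample is pairwise independent, with marginal density $\lambda/q$.*

**PROOF.** The sample is exchangeable, and its pair measure has density

$$(1-1/q)\big(\lambda\otimes\lambda-qE(\nu\otimes\nu)\big)+(q-1)E(\nu\otimes\nu)=q(q-1)\,\frac\lambda q\otimes\frac\lambda q.\qquad\square$$

It therefore suffices to construct very accurate repulsive families. Let $b(y)=(1-|y|)_+$ and $b_a(y)=b(y-a)$.

**LEMMA 5.** *There is a constant $M_0$ with the following property. Let $P$ be a set of $M\ge M_0$ consecutive integers, and put*

$$\bar P=[\min P-1,\max P+1],\qquad m=\sqrt M,\qquad R=\lceil M^{1/5}\rceil.$$

*There is a repulsive family of $2M$ points $Y_i$ with intensity $\lambda=2\sum_{a\in P}b_a$ for which the following holds.*

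*Let $g$ be a function on $\bar P$ with a Lipschitz derivative. Suppose that $|g'|\le\Gamma/m$, that $|g''|\le\Gamma/m^2$ almost everywhere, and that $g$ vanishes outside an interval $H\subset\bar P$ of length at most $\Gamma m$. Then*

$$E\Big|\sum g(Y_i)-\int g\lambda\Big|\le C(\Gamma)M^{-2/5}.\tag{10}$$

*If $H$ is at distance at least $R+1$ from the endpoints of $\bar P$, the bound improves to $C(\Gamma)M^{-11/20}\log M$.*

**PROOF.** We mix two schemes. The first is accurate, but its pair measure has a deficit that prevents it from having the form (9). The second is used rarely and restores the deficit exactly.

*Notation.* Let $\omega_1,\omega_2,\dots$ be independent fair signs. Put $s_{2i-1}=s_{2i}=2^{-i-1}$ for $i\ge1$, and $\xi=\sum s_j\omega_j$. Then $\xi$ is the sum of two independent uniform $[-\frac12,\frac12]$ variables, so it has density $b$.

Write its conditional density given $\omega_j=\pm1$ as $b\pm\psi_j$, and put $\psi_{j,a}(y)=\psi_j(y-a)$. Conditioning on one sign leaves one of the two uniform variables intact. Hence the integer translates of $b\pm\psi_j$ add up to 1. It follows that, almost everywhere,

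$$|\psi_j|\le b,\qquad\sum_{a\in\mathbb Z}\psi_{j,a}=0,\qquad\text{and also}\quad\int\psi_j=0.\tag{11}$$

On the integers define

$$t(a)=(R-|a|)_+,\qquad\gamma(r)=R^{-4}\sum_at(a)t(a+r),\qquad\chi(a)=\min\big(1,\operatorname{dist}(a,\mathbb Z\setminus P)/R\big).$$

Then $\gamma$ is a symmetric probability distribution, $\gamma\le1/R$, and $\gamma(r)=0$ for $|r|\ge2R$. Let $d=2\lceil\log_2M\rceil$, and take $M_0$ so large that $2d<R\le m$ for all $M\ge M_0$.

*The first scheme.* We choose distinct random integers $r_1,\dots,r_d\ge0$, each distributed as $|r|$ under $\gamma$. To do so, evaluate the quantile function of $|r|$ at the points $U+j/d$ modulo 1, where $U$ is uniform. The values are distinct because every atom has mass at most $2/R<1/d$.

Define a random involution $\pi_j$ of $\mathbb Z$. If $r_j=0$, it is the identity. Otherwise, cut $\mathbb Z$ into runs of length $2r_j$ with a uniformly random offset, and exchange the two halves of each run by translation. Then $\pi_j(a)=a'$ with probability $\gamma(a-a')$.

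Label the points by $(a,\iota)$, where $a\in P$ and $\iota=\pm1$. For each $j\le d$, declare each pair $\{(a,\iota),(\pi_j(a),-\iota)\}$ to be a *$j$-link* with probability $\chi(a)\chi(\pi_j(a))$. Given all the links, give each label a sequence of fair signs. The two ends of a $j$-link receive opposite $j$th signs, and the signs are otherwise independent. The point with label $(a,\iota)$ is $a+\sum s_j\omega_j$, computed from its own signs. It has density $b_a$.

Two labels are linked for at most one $j$, because the $r_j$ are distinct. Given the links, two unlinked points are independent, and two $j$-linked points have joint density $b_a\otimes b_{a'}-\psi_{j,a}\otimes\psi_{j,a'}$. The pair measure therefore has density

$$\lambda\otimes\lambda-2\sum_{a\in P}b_a\otimes b_a-\Phi,\tag{12}$$

where

$$\Phi=2\sum_{j\le d}\sum_{a,a'}\chi(a)\chi(a')\gamma(a-a')\,\psi_{j,a}\otimes\psi_{j,a'}.$$

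The terms with $a=a'$ are included.

*The second scheme.* Independently choose $j$ uniform on $\{1,\dots,d\}$, $\tau$ uniform on $\{1,\dots,2R\}$, and fair signs $\theta_l$, $l\in\mathbb Z$. Put

$$W(a)=\chi(a)\sum_l\theta_l\,t(a-\tau-2Rl),\qquad\Psi=\sum_aW(a)\psi_{j,a}.$$

The function $W$ vanishes outside $P$, and $|W(a+1)-W(a)|\le2$. By (11), on the interval $(a,a+1)$,

$$\Psi=(W(a)-W(a+1))\psi_{j,a}=(W(a+1)-W(a))\psi_{j,a+1}.$$

This vanishes unless $a$ or $a+1$ belongs to $P$. Hence $|\Psi|\le\lambda$. Moreover $\int\Psi=0$ and $E\Psi=0$. Since

$$EW(a)W(a')=\tfrac12R^3\chi(a)\chi(a')\gamma(a-a'),$$

we have $E(\Psi\otimes\Psi)=R^3\Phi/(4d)$.

Given $\Psi$, divide $\bar P$ into $2M$ intervals, each of mass one under $\lambda+\Psi$. Let $\nu_1,\dots,\nu_{2M}$ be the restrictions of $\lambda+\Psi$ to them, and draw one point from each $\nu_i$, independently. Unconditionally, this family has intensity $\lambda$, and its pair measure has density

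$$\lambda\otimes\lambda-E\sum_i\nu_i\otimes\nu_i+R^3\Phi/(4d).\tag{13}$$

Use the second scheme with probability $p_0=4d/(R^3+4d)$, and the first otherwise. The terms in $\Phi$ in (12) and (13) cancel, so the mixture is repulsive.

*Error of the first scheme.* From now on, implied constants depend only on $\Gamma$. For $a\in P$ let

$$u_j(a)=\int g\psi_{j,a}=E\,\omega_jg(a+\xi).$$

Let $\tilde u_j=\chi u_j$ on $P$, and $\tilde u_j=0$ elsewhere. With $\xi'=\xi-s_j\omega_j$,

$$u_j(a)=\tfrac12E\big[g(a+\xi'+s_j)-g(a+\xi'-s_j)\big].$$

Thus, for $a,a'\in P$,

$$|u_j(a)|\le\Gamma s_j/m,\qquad|u_j(a)-u_j(a')|\le\Gamma s_j|a-a'|/m^2.\tag{14}$$

Only the $O(m)$ integers $a$ within distance 1 of $H$ can have $g(a+\xi)\ne0$. By (12),

$$\begin{aligned}\tfrac12\operatorname{Var}\sum g(Y_i)={}&\sum_{a\in P}\Big[\operatorname{Var}g(a+\xi)-\sum_{j\le d}u_j(a)^2\Big]+\sum_{j\le d}\sum_{a\in P}(1-\chi(a)^2)u_j(a)^2\\&+\frac12\sum_{j\le d}\sum_{a,a'\in\mathbb Z}\gamma(a-a')\big(\tilde u_j(a)-\tilde u_j(a')\big)^2.\end{aligned}$$

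The bracket is the squared $L_2$ distance from $g(a+\xi)$ to the span of $1,\omega_1,\dots,\omega_d$. By Taylor's formula and $\sum_{j>d}s_j\le1/M$, it is $O(m^{-4})$. The first sum is therefore $O(m^{-3})$.

Suppose that $H$ is at distance at least $R+1$ from the endpoints. Then $\chi=1$ wherever $u_j\ne0$, so the second sum vanishes. By (14) and $\sum s_j^2<1$, the third sum is $O(R^2m^{-3})$.

For general $H$, the additional terms in the last two sums involve only the $O(R)$ integers within $3R$ of an endpoint. By the first bound in (14) they contribute $O(Rm^{-2})$.

The standard deviation is thus $O(Rm^{-3/2})=O(M^{-11/20})$ in the first case, and $O(M^{-2/5})$ in general.

*Error of the second scheme.* Given $\Psi$, the difference between $\sum g(Y_i)$ and $\int g(\lambda+\Psi)$ is at most the total variation of $g$, which is at most $\Gamma^2$. Furthermore,

$$\int g\Psi=\sum_l\theta_l\sum_a\tilde u_j(a)\,t(a-\tau-2Rl).$$

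Each inner sum is $O(R^2/m)$, and $O(m/R)$ of them are nonzero. As the $\theta_l$ are independent, $E|\int g\Psi|=O(R^{3/2}m^{-1/2})$. The contribution of the second scheme to (10) is therefore

$$p_0\,O(1+R^{3/2}m^{-1/2})=O(M^{-11/20}\log M).\qquad\square$$

**PROOF OF THEOREM 3.** Adding one independent observation, with $h$ unchanged, increases the error by at most $2/n$. Also $J_n\le2$. We may therefore assume that $n=2N$ with $N$ large, so that $h=N^{-1/2}$.

For $0\le y\le N$ let $T(y)=F^{-1}(y/N)/h$ and $y^*=\min(y,N-y)$. Then $T(y)=\sqrt{2y}-\sqrt N$ for $y\le N/2$, and $T(N-y)=-T(y)$. Thus

$$T'(y)=(2y^*)^{-1/2},\qquad|T''(y)|=(2y^*)^{-3/2}\quad(y\ne N/2).\tag{15}$$

Fix $i_0\ge1$ with $2^{i_0}\ge M_0$, and let $i_1$ be the largest integer with $2^{i_1}\le N/4$. Form the following blocks of integers: the sets $[2^i,2^{i+1})$ for $i_0\le i<i_1$, their images under $a\mapsto N-a$, and the central block $[2^{i_1},N-2^{i_1}]$. For a block $P$ of size $M$, we have $M/16\le y^*\le2M$ on $\bar P$.

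On each block take the family of Lemma 5, independently for different blocks. Fewer than $2^{i_0+1}$ integers $a\in\{1,\dots,N\}$ are left over. For each of these take two further independent points with density $b_a$, reduced modulo $N$. The union is a repulsive family of $n$ points $Y_i$, with intensity 2 on $[0,N]$.

Let $f_n$ be the estimate built from the points $F^{-1}(Y_i/N)$, and put $g_x(y)=K(x-T(y))$. A change of scale gives

$$n\|f_n-f*K_h\|=\int\Big|\sum_i\big(g_x(Y_i)-Eg_x(Y_i)\big)\Big|\,dx.\tag{16}$$

Each leftover point contributes at most 2 to this integral.

Consider a block of size $M$, and let $K$ vanish outside $[-r,r]$. By (15), the restriction of $g_x$ to $\bar P$ satisfies the conditions of Lemma 5, with

$$H=\{y\in\bar P:|x-T(y)|\le r\}$$

and with $\Gamma$ depending only on $K$. The set of $x$ for which $H$ is nonempty has measure $O(\sqrt M)$. The set of $x$ for which $H$ comes within $R+1$ of an endpoint has measure $O(1)$. So the block contributes

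$$O\big(M^{1/2}M^{-11/20}\log M+M^{-2/5}\big)=O(M^{-1/20}\log M)$$

to the expectation of (16). Apart from the central block, the sizes are powers of 2, each occurring twice. The total is therefore bounded by a constant depending only on $K$.

Finally apply Lemma 4, and then the map $y\mapsto F^{-1}(y/N)$. This gives pairwise independent observations with density $f$. The exceptional branch of Lemma 4 has probability $1/n$, so it adds at most $2/n$ to the expected error. By Lemma 3 and $V(f)=4$, the bias is at most $2\beta/N$. Hence $J_n\le C(K)/n$. □

For Theorem 4, let $\mathcal D_j$ be the set of dyadic intervals of length $2^{-j}$ in $[0,1]$, $j\ge0$. Let $H_I$ equal 1 on the left half of $I$, $-1$ on the right half, and 0 elsewhere. For a continuous function $g$ on $[0,1]$ put

$$g_I=|I|^{-1}\int gH_I,\qquad[g]_j=\Big(\sum_{I\in\mathcal D_j}g_I^2\Big)^{1/2}.$$

**LEMMA 6.** *In each of the cases (a), (b), (c) of Theorem 4, the uniform variables can be chosen so that, for all continuous $g$,*

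$$E\Big|\sum_{i=1}^ng(U_i)-n\int g\Big|\le5L_n\sum_{j\ge0}[g]_j.$$

**PROOF.** We generate the binary digits level by level. Suppose that each index $i$ has been assigned to an interval $I\in\mathcal D_j$. Number the indices in each $I$ in increasing order by $r=0,1,\dots$. Each index receives a sign, and moves to the left or right half of $I$ according to whether the sign is $+1$ or $-1$.

The signs in $I$ are the products of an independent fair sign $\theta_I$ with one of the following patterns. Fresh randomness is used on each level.

(a) Draw one uniform $[0,1]$ variable $t$ for the whole level. Let $N_I$ be the number of indices in $I$. If $t\le1/(2\lceil N_I/2\rceil)$, the pattern is constantly $+1$. Otherwise it is a uniformly random arrangement of $\lceil N_I/2\rceil$ plus signs and $\lfloor N_I/2\rfloor$ minus signs.

(b) The pattern is $(-1)^r$.

(c) Draw one sequence of independent fair bits $t_0,t_1,\dots$ for the whole level. The pattern is $(-1)^{\sum_st_sr_s}$, where $r=\sum_sr_s2^s$ in binary.

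Each sign is fair given the earlier levels. So each limit point $U_i$ is uniform.

Let $\Delta_I=\sum_{i\le n}H_I(U_i)$, and condition on the earlier levels. In case (a), checking even and odd $N_I$ separately gives $E\Delta_I^2=N_I$. By exchangeability, two signs in the same interval are uncorrelated. This is also true in case (c), because distinct $r$ have distinct binary expansions.

Every other product of one, two or three signs of distinct indices contains some $\theta_I$ to an odd power, and so has mean zero. Thus in cases (a) and (c), any three signs are independent given the earlier levels. It follows that the $U_i$ are 3-wise independent.

The Haar expansion of $g$ gives, almost surely,

$$\sum_{i\le n}g(U_i)-n\int g=\sum_j\sum_{I\in\mathcal D_j}g_I\Delta_I.$$

Averaging first over the signs $\theta_I$ of level $j$, we obtain

$$E\Big|\sum_{I\in\mathcal D_j}g_I\Delta_I\Big|\le E\Big(\sum_{I\in\mathcal D_j}g_I^2\Delta_I^2\Big)^{1/2}.\tag{17}$$

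It remains to bound (17) by $5L_n[g]_j$.

In case (b), $|\Delta_I|\le1$, which suffices.

In case (c), let $\tau$ be the least $s$ with $t_s=1$. Then $|\Delta_I|\le\min(n,2^\tau)$ for all $I\in\mathcal D_j$. Since $\tau=s$ with probability $2^{-s-1}$, we have $E\min(n,2^\tau)\le2+\log n$.

In case (a), $\Delta_I^2\le1+N_I^2\,1_{\{N_I\le1/t\}}$, and $t$ is independent of the counts. By Jensen's inequality, (17) is at most

$$[g]_j\Big(1+\int_0^1\max_I\big(EN_I^2\,1_{\{N_I\le1/t\}}\big)^{1/2}dt\Big).$$

Each $N_I$ has mean $\mu=n2^{-j}$ and, by pairwise independence, variance at most $\mu$. The integrand is thus at most $(\mu^2+\mu)^{1/2}$, and the range $t\le\min(1,2/\mu)$ contributes at most $\sqrt6$.

If $\mu>2$ and $t>2/\mu$, Chebyshev's inequality bounds the integrand by $2/(t\sqrt\mu)$. This range contributes at most $2\mu^{-1/2}\log(\mu/2)\le1.1$. Since $1+\sqrt6+1.1<5$, the lemma is proved. □

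**PROOF OF THEOREM 4.** Take the variables of Lemma 6. We may assume that $D(f)<\infty$ and, after rescaling $h$, that $K$ vanishes outside $[-1,1]$. We use the continuous version of $f$. Define

$$\delta(x)=h\,|f''|([x-2h,x+2h]),\qquad\text{so that}\quad\int\delta=4h^2V(f).$$

Let $s$ be the right derivative of $f$ at $x$. For $|y-x|\le2h$,

$$|f(y)-f(x)-s(y-x)|\le|y-x|\,\delta(x)/h.$$

Since $f(x\pm2h)\ge0$, this implies $2h|s|\le f(x)+2\delta(x)$. Hence

$$|f(y)-f(x)|\le\tfrac12f(x)+2\delta(x),\qquad|y-x|\le h.\tag{18}$$

Suppose first that $f(x)\le8\delta(x)$. Then (18) gives

$$E|f_n(x)-Ef_n(x)|\le2f*K_h(x)\le28\delta(x).$$

Suppose next that $f(x)>8\delta(x)$. Then $f$ lies between $f(x)/4$ and $2f(x)$ on $[x-h,x+h]$. Put $\eta=hf(x)$ and $g(u)=K((x-F^{-1}(u))/h)$. The function $g$ is bounded, vanishes outside an interval of length $4\eta$, and has Lipschitz constant $O(1/\eta)$. Here and below, implied constants depend only on $K$.

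If $\eta2^j\le1$, there are $O(1)$ nonzero coefficients $g_I$ on level $j$, each of size $O(\eta2^j)$. If $\eta2^j>1$, there are $O(\eta2^j)$ of them, each of size $O(1/(\eta2^j))$. Therefore

$$[g]_j=O\big(\min(\eta2^j,(\eta2^j)^{-1/2})\big),\qquad\sum_j[g]_j=O(1).$$

By Lemma 6, $E|f_n(x)-Ef_n(x)|=O(L_n/(nh))$.

The second case occurs only where $f>0$. Integrating over $x$ and adding the bias from Lemma 3, we obtain, for all $h>0$,

$$J_n\le C(K)\Big(\frac{L_nS(f)}{nh}+h^2V(f)\Big).$$

Now choose $h^3=L_nS(f)/(nV(f))$. □

**PROOF OF THEOREM 5.** It suffices to consider a subsequence of sample sizes, with smoothing factors $h=h_n$, along which $J_n\to0$. Put

$$B_n=\|f*K_h-f\|,\qquad W_n=E\|f_n-Ef_n\|.$$

By (4), $J_n\ge\max(B_n,W_n/2)$. Choose $t\ne0$ with $\hat f(t)\ne0$. Since $|\hat f(t)||1-\hat K(ht)|\le B_n\to0$, we have $h\to0$.

Let $\kappa=\sup K$, and apply Lemma 1 to $\xi_i=K((x-X_i)/h)/\kappa$. At every Lebesgue point of $f$ with $f(x)>0$,

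$$\mu\sim nhf(x)/\kappa,\qquad v\sim nh\alpha^2f(x)/\kappa^2.$$

Under 3-wise and 4-wise independence respectively, $E|f_n(x)-Ef_n(x)|$ is therefore at least

$$\frac{(1+o(1))\,\alpha^2f(x)}{nhf(x)+\kappa/2}\qquad\text{and}\qquad\frac{(1+o(1))\,\alpha^2f(x)}{(3nh\alpha^2f(x)+\kappa^2)^{1/2}}.$$

As $W_n\to0$, Fatou's lemma forces $nh\to\infty$. A second application of Fatou's lemma gives, in the two cases,

$$\liminf nh\,W_n\ge\alpha^2S(f),\qquad\liminf\sqrt{nh}\,W_n\ge\frac\alpha{\sqrt3}\int\sqrt f.$$

By Lemma 3, $\liminf B_n/h^2\ge\beta V(f)/2$. All these lower bounds are positive, possibly infinite. Substituting them in

$$n^{2/3}J_n\ge\Big(\frac{B_n}{h^2}\Big)^{1/3}\Big(\frac{nhW_n}2\Big)^{2/3},\qquad n^{2/5}J_n\ge\Big(\frac{B_n}{h^2}\Big)^{1/5}\Big(\frac{\sqrt{nh}\,W_n}2\Big)^{4/5}$$

proves both assertions. □
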